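# Separable subcontexts and blocks along a chain. Decomposing fuzzy contexts in the presence of zero-divisors

Claude

*Autonomous unpublished manuscript*

**Abstract.** Aragón, Medina and Ramírez-Poussa related the blocks of a multi-adjoint concept lattice to those block-diagonal decompositions of the context whose off-diagonal conjunctors have no zero-divisors. This leaves out, for instance, every context over the Łukasiewicz t-norm. We study what the diagonal pieces determine when zero-divisors are present, for conjunctors satisfying the boundary condition. Suppose that the off-diagonal conjunctors vanish only where all conjunctors of the frame vanish. Then the concept lattice is the Dedekind–MacNeille completion of a union of lattices computed from the pieces and glued along the lattice $N$ of negated truth values. If $N$ is a chain, no completion is needed. For normalized contexts and continuous conjunctors on $[0,1]$, every splitting along this chain arises in this way. Finally, for a fixed finite frame and $n$ pieces of bounded size, every choice of admissible off-diagonal conjunctors falls into one of three explicit cases. The largest number of concepts is $\Theta(n^d)$, with $d$ the breadth of $N$; or it is exponential, but counting takes polynomial time; or it is exponential and counting is #P-complete.

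*Keywords:* Formal concept analysis, multi-adjoint framework, separable subcontext, zero-divisor, block of elements, counting complexity

## 1. Introduction

A dataset often consists of several groups of objects, each described by its own attributes. In this situation one would like to process the groups separately and then assemble the results.

In Formal Concept Analysis (FCA) [8], this is possible for Boolean data: the concept lattice of a block-diagonal table consists of pieces that share only the top and the bottom. Dubois and Prade [5] characterized such subtables by modal operators, and their approach was studied in a fuzzy setting in [2]. The closest work to ours is that of Aragón, Medina and Ramírez-Poussa [3], set in the multi-adjoint framework [12]. They distinguish *separable* subcontexts, which are the diagonal pieces of the fuzzy relation, from *independent* ones, for which the off-diagonal conjunctors must also have no zero-divisors. Under mild hypotheses, they prove that the concept lattice splits into blocks exactly when the context splits into independent subcontexts.

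That theorem gives no decomposition for contexts over the Łukasiewicz t-norm, even when the relation is diagonal. We therefore ask: *what do separable subcontexts determine about the concept lattice when they are not independent?*

We keep the boundary condition of [3] and call a conjunctor *tight* if it vanishes only where all conjunctors of the frame vanish. This is automatic when the frame has a single conjunctor. The answer has three parts.

- If the off-diagonal conjunctors are tight, the pieces determine the concept lattice. They are glued along a copy of the lattice $N$ of negated truth values, which we call the *spine*. Without zero-divisors, the spine is just the top and the bottom. When $N$ is a chain, the concept lattice is the union of the glued pieces (Theorem 16).
- For normalized contexts and continuous conjunctors on $[0,1]$, these decompositions of the context correspond bijectively to the decompositions of the lattice along its spine (Theorem 21). For finite Łukasiewicz chains we find all the exceptions (Theorem 23).
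- For finite frames and pieces of bounded size, tightness is exactly the condition on the admissible off-diagonal conjunctors that keeps the number of concepts polynomial. We determine the degree, and we classify the complexity of counting concepts in all cases (Theorem 29).

Several ingredients come from elsewhere. Gluing ordered sets along a common sublattice and then completing is the classical amalgamation of lattices, due to Jónsson [9]. The influence of contranominal scales on the number of concepts was studied by Albano and Chornomaz [1]. Kuznetsov [11] proved that counting Boolean concepts is #P-complete. In our hard instances, by contrast, the relation is the identity and only the conjunctors vary. Our reduction starts from the theorem of Dyer and Greenhill [6] and uses the standard technique of counting fixed points modulo a prime, as in [7]. The blocks considered here are different from the blocks of tolerances studied by Konecny and Krupka [10].

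Section 2 collects the background. Section 3 introduces blocks along a sublattice, and Section 4 describes the concept lattice in terms of separable subcontexts. Section 5 treats the converse, Section 6 contains the trichotomy, and Section 7 gives conclusions and open questions.

## 2. Preliminaries

We begin with the algebraic setting, which is the one used in [3].

**Definition 1.** Let $(L,\le,\bot,\top)$ be a complete lattice with $\bot\ne\top$. An *adjoint triple* on $L$ consists of binary operations $(\&,\swarrow,\nwarrow)$ such that
$$x\le z\swarrow y\iff x\,\&\,y\le z\iff y\le z\nwarrow x .$$
A *multi-adjoint frame* $\mathcal L=(L,\&_1,\dots,\&_r)$ is given by adjoint triples $(\&_i,\swarrow^i,\nwarrow_i)$ on $L$.

Throughout the paper, all conjunctors satisfy the *boundary condition* $x\,\&_i\top=\top\,\&_i\,x=x$. We have $\top\nwarrow_i x=\top$, $z\nwarrow_i\bot=\top$ and $z\nwarrow_i\top=z$, and likewise for $\swarrow^i$. A constant mapping is denoted by its value, and $h(f)$ denotes the supremum of the values of a mapping $f$.

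**Definition 2.** A *context* $\mathcal C=(A,B,R,\sigma)$ consists of non-empty sets $A$ of attributes and $B$ of objects, and mappings $R\colon A\times B\to L$ and $\sigma\colon A\times B\to\{1,\dots,r\}$. For $g\in L^B$ and $f\in L^A$, put
$$g^\uparrow(a)=\bigwedge_{b\in B}R(a,b)\swarrow^{\sigma(a,b)}g(b),\qquad f^\downarrow(b)=\bigwedge_{a\in A}R(a,b)\nwarrow_{\sigma(a,b)}f(a).$$
A *concept* is a pair $\langle g,f\rangle$ with $g^\uparrow=f$ and $f^\downarrow=g$. Its *extent* is $g$ and its *intent* is $f$. Ordered by their extents, the concepts form the complete lattice $(\mathcal M,\preceq)$. The context is *normalized* if each row and each column of $R$ contains both $\bot$ and a value different from $\bot$.

For each pair $(a,b)$ we write
$$I(a,b)=\{(x,y)\in L^2\mid x\,\&_{\sigma(a,b)}\,y\le R(a,b)\}.$$
Let $\alpha(a,x)$ be the concept with extent $b\mapsto R(a,b)\nwarrow_{\sigma(a,b)}x$, and let $\beta(b,y)$ be the concept with intent $a\mapsto R(a,b)\swarrow^{\sigma(a,b)}y$. The following facts are standard.

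**Proposition 3** ([12]). *The extents are the mappings $f^\downarrow$. Infima in $\mathcal M$ are given by pointwise infima of extents, and suprema by pointwise infima of intents. The concepts $\alpha(a,x)$ are infimum-dense, the concepts $\beta(b,y)$ are supremum-dense, and*
$$\beta(b,y)\preceq\langle g,f\rangle\iff y\le g(b),\qquad \langle g,f\rangle\preceq\alpha(a,x)\iff x\le f(a).$$
*In particular, $\beta(b,y)\preceq\alpha(a,x)$ if and only if $(x,y)\in I(a,b)$.*

Next we recall the two kinds of decomposition of a context.

**Definition 4** (cf. [3]). A *separable decomposition* $\{\mathcal C_\lambda\}_{\lambda\in\Lambda}$ of $\mathcal C$ is given by partitions $\{A_\lambda\}_{\lambda\in\Lambda}$ of $A$ and $\{B_\lambda\}_{\lambda\in\Lambda}$ of $B$, with $|\Lambda|\ge2$, such that:

- $R$ is not constantly $\bot$ on any $A_\lambda\times B_\lambda$;
- $R(a,b)=\bot$ for every *outer pair*, that is, every $(a,b)\in A_\lambda\times B_\mu$ with $\lambda\neq\mu$.

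Here $\mathcal C_\lambda$ is the restriction of $\mathcal C$ to $A_\lambda\times B_\lambda$. The decomposition is *independent* if the conjunctors of the outer pairs have no zero-divisors, that is, they vanish only when an argument is $\bot$.

We write $\mathcal M_\lambda$, $\uparrow_\lambda$ and $\downarrow_\lambda$ for the lattice and the operators of $\mathcal C_\lambda$. The restrictions of $f$ to $A_\lambda$ and of $g$ to $B_\lambda$ are $f_\lambda$ and $g_\lambda$. Decompositions that differ only in their indexing are identified.

In [3], a *block* of a bounded lattice is a proper sublattice $K\not\subseteq\{\bot,\top\}$ which contains every element outside $\{\bot,\top\}$ that is comparable with an element of $K\setminus\{\bot,\top\}$. It is *complete* if it contains $\bot$ and $\top$. Two blocks are *independent* if they meet inside $\{\bot,\top\}$.

**Theorem 5** ([3]). *Let $\mathcal C$ be normalized and let $\mathcal M$ satisfy the ascending chain condition. Then $\mathcal C$ has an independent decomposition if and only if $\mathcal M$ is a union of pairwise independent blocks.*

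A finite family $s_1,\dots,s_d$ in a bounded lattice is *irredundant* if $\bigwedge_{j\ne i}s_j\not\le s_i$ for every $i$. The *breadth* of the lattice is the supremum of the sizes of such families. A bounded lattice with at least two elements has breadth $1$ exactly when it is a chain.

Our only external result on complexity is the following. Completeness is understood under polynomial-time Turing reductions.

**Theorem 6** ([6]). *Let $H$ be a fixed finite graph without loops. If some connected component of $H$ is neither a single vertex nor a complete bipartite graph, then counting the homomorphisms from an input graph to $H$ is #P-complete.*

## 3. Blocks of a lattice along a sublattice

In this section, $M$ is a complete lattice and $S$ is a complete sublattice, so that $\bot,\top\in S$. We let $S$ play the role that $\{\bot,\top\}$ has in the notion of block.

For $c\in M$, let $\overline c$ be the least element of $S$ above $c$. We write $c\lhd c'$ if $c\preceq c'$ and the interval $[c,c']$ does not meet $S$. Equivalently, $c\preceq c'$ and $\overline c\not\preceq c'$. Note that $c\lhd c$ for every $c\notin S$.

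**Definition 7.** A set $K$ with $S\subsetneq K\subsetneq M$ is a *block along $S$* if, whenever $c\lhd c'$, either both elements belong to $K$ or neither does. A *decomposition of $M$ along $S$* is a family of blocks along $S$ whose union is $M$ and whose pairwise intersections equal $S$.

The connected components of the relation $\lhd$ on $M\setminus S$ will be called *$S$-components*. By definition, the decompositions along $S$ correspond to the partitions of the set of $S$-components into at least two classes.

The first result shows that blocks along $S$ are lattices and that they determine the order of $M$.

**Proposition 8.** *Every block along $S$ is a complete sublattice of $M$. If $K\ne K'$ are members of a decomposition along $S$, $c\in K$ and $c'\in K'$, then $c\preceq c'$ if and only if $\overline c\preceq c'$.*

*Proof.* Let $c=\bigwedge_j c_j$, with all $c_j$ in a block $K$. If $c\lhd c_j$ for some $j$, then $c\in K$. Otherwise there are $s_j\in S$ with $c\preceq s_j\preceq c_j$, and so $c=\bigwedge_j s_j\in S\subseteq K$. The argument for suprema is dual.

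For the second claim, $c\lhd c'$ would give $c'\in K\cap K'=S$, which is impossible. ∎

In particular, the blocks along $\{\bot,\top\}$ are the complete blocks of [3]. Other sublattices give new decompositions.

**Example 9.** Let $M=[0,1]^2$. The comparability graph of $M\setminus\{\bot,\top\}$ is connected, so $M$ is not a union of independent blocks. Now let $S$ be the diagonal. If $(x,y)\preceq(x',y')$ with $y\le x$ and $x'\le y'$, then $(x,x)$ lies between these points. By symmetry, the two closed triangles form a decomposition of $M$ along $S$.

When $S$ is a chain, the $S$-components can be computed from generators.

**Proposition 10.** *Let $S$ be a chain, let $(\alpha_u)_{u\in U}$ be infimum-dense and let $(\beta_v)_{v\in V}$ be supremum-dense in $M$. Let $\Gamma$ be the bipartite graph on $U\sqcup V$ with an edge $uv$ whenever $\beta_v\lhd\alpha_u$, with its isolated vertices removed. Then $u\mapsto\alpha_u$, $v\mapsto\beta_v$ induces a bijection from the components of $\Gamma$ to the $S$-components.*

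*Proof.* Adjacent vertices are sent to the same $S$-component, so we obtain a mapping $\pi$ between components. Say that an edge $uv$ *covers* $c$ if $\beta_v\preceq c\preceq\alpha_u$.

If $c\lhd c'$, then some edge covers both. Otherwise, $\overline{\beta_v}\preceq\alpha_u$ whenever $\beta_v\preceq c$ and $c'\preceq\alpha_u$. By density, the element $\bigvee\{\overline{\beta_v}\mid\beta_v\preceq c\}$ of $S$ would then lie in $[c,c']$. In particular, every $c\notin S$ is covered.

Suppose that $uv$ and $u'v'$ both cover $c$. Since $S$ is a chain, we may assume that $\overline{\beta_v}\preceq\overline{\beta_{v'}}$. From $\overline{\beta_v}\not\preceq\alpha_u$ we obtain $\overline{\beta_{v'}}\not\preceq\alpha_u$, while $\beta_{v'}\preceq c\preceq\alpha_u$. Hence $uv'$ is an edge.

Thus all edges covering $c$ lie in one component $\tau(c)$ of $\Gamma$. By the second paragraph, $\tau$ is constant on $S$-components. An edge $uv$ covers $\alpha_u$ and $\beta_v$, so $\tau\pi$ is the identity. If $uv$ covers $c$, then $\beta_v\lhd c$, so $\pi\tau$ is the identity. ∎

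## 4. Weakly independent subcontexts in the multi-adjoint framework

We now identify the sublattice along which separable subcontexts are glued. For each conjunctor, define its *zero set* and its two negations by
$$Z_i=\{(x,y)\mid x\,\&_i\,y=\bot\},\qquad \neg_i x=\bot\nwarrow_i x,\qquad {\sim_i}\,y=\bot\swarrow^i y .$$
We have $y\le\neg_ix\iff(x,y)\in Z_i\iff x\le{\sim_i}\,y$. Hence the negations depend only on $Z_i$, form an antitone Galois connection, and turn suprema into infima.

**Definition 11.** The conjunctor $\&_i$ is *tight* if $Z_i\subseteq Z_j$ for all $j$. A separable decomposition is *weakly independent* if the conjunctors of all its outer pairs are tight.

A conjunctor without zero-divisors is tight, so independent decompositions are weakly independent. In a frame with a single conjunctor, every separable decomposition is weakly independent.

In this section and the next one, we assume that the frame has a tight conjunctor. We denote its zero set and negations by $Z$, $\neg$ and $\sim$, and put
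$$N=\{\neg x\mid x\in L\}.$$
This set contains $\bot$ and $\top$ and is closed under infima, so it is a complete lattice. Moreover, $\neg{\sim}s=s$ for $s\in N$. If $L$ is a chain, then so is $N$.

Since $Z\subseteq I(a,b)$ for every pair, we have
$$R(a,b)\nwarrow_{\sigma(a,b)}x\ \ge\ \neg x,\qquad R(a,b)\swarrow^{\sigma(a,b)}y\ \ge\ {\sim}y. \tag{1}$$

**Definition 12.** A pair $(a,b)$ is *null* if $R(a,b)=\bot$ and its conjunctor is tight. A context *has a spine* if the pair of constant mappings $\kappa_s=\langle s,{\sim}s\rangle$ is a concept for every $s\in N$. In that case, $S=\{\kappa_s\mid s\in N\}$ is its *spine*.

For null pairs, equality holds in (1). Furthermore, $(a,b)$ is null if and only if $I(a,b)=Z$. Indeed, this equality gives $(\top,R(a,b))\in Z$, hence $R(a,b)=\bot$ and $Z_{\sigma(a,b)}=Z$.

**Lemma 13.** *A spine is a complete sublattice of $\mathcal M$ isomorphic to $N$. If every attribute and every object occurs in a null pair, then the context has a spine, which consists of all the concepts with constant extent.*

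*Proof.* The mapping $s\mapsto\kappa_s$ is an order embedding. By Proposition 3, $S$ is closed under infima because $N$ is. It is closed under suprema because $\bigwedge_j{\sim}s_j={\sim}s$ for $s=\neg{\sim}\bigvee_j s_j$.

Under the hypothesis of the second claim, (1) and its equality case give $y^\uparrow={\sim}y$ and $x^\downarrow=\neg x$ for all constants $x,y$. The claim follows. ∎

For the rest of the section, fix a weakly independent decomposition $\{\mathcal C_\lambda\}_{\lambda\in\Lambda}$ of $\mathcal C$. Its outer pairs are null, so $\mathcal C$ has a spine $S$.

**Definition 14.** The *page* $\widehat{\mathcal C}_\lambda$ is obtained from $\mathcal C_\lambda$ by adding one attribute $a_*$ and one object $b_*$, with all new pairs null. Its concept lattice is $\widehat{\mathcal M}_\lambda$. The *support* of a concept $\langle g,f\rangle\in\mathcal M$ is the set of all $\lambda$ such that $g_\lambda$ differs from the constant $\bigwedge_{b\in B}g(b)$.

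Each page has a spine by Lemma 13. Its extents are the mappings $e_{q,s}$, with $q\in L^{A_\lambda}$ and $s\in N$, given by
$$e_{q,s}=q^{\downarrow_\lambda}\wedge s\ \text{ on }B_\lambda,\qquad e_{q,s}(b_*)=\neg h(q)\wedge s. \tag{2}$$
By (1), the value at $b_*$ is the least value of $e_{q,s}$.

The next lemma bounds the number of subcontexts involved in a single concept.

**Lemma 15.** *For $\langle g,f\rangle\in\mathcal M$, consider the elements of $N$*
$$t_\lambda=\neg h(f_\lambda),\qquad t^\lambda=\bigwedge_{\mu\ne\lambda}t_\mu,\qquad t=\bigwedge_\mu t_\mu .$$
*Then $g_\lambda=f_\lambda^{\downarrow_\lambda}\wedge t^\lambda$ and $\bigwedge_bg(b)=t$. If $N$ has finite breadth $d$, the support of $\langle g,f\rangle$ has at most $d$ elements.*

*Proof.* The first equality is $g=f^\downarrow$, since the outer pairs are null. By (1), $f_\lambda^{\downarrow_\lambda}\ge t_\lambda$, and hence
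$$t\le g_\lambda\le t^\lambda .$$
Since $t^\lambda\wedge t^\mu=t$ for $\lambda\ne\mu$, the second equality follows.

If $\lambda$ is in the support, then $t^\lambda\ne t=t^\lambda\wedge t_\lambda$, that is, $t^\lambda\not\le t_\lambda$. Let $J$ be a finite subset of the support. For $\lambda\in J$ we have $\bigwedge_{\mu\in J\setminus\{\lambda\}}t_\mu\ge t^\lambda$, so the family $(t_\lambda)_{\lambda\in J}$ is irredundant. Therefore $|J|\le d$. ∎

We can now reconstruct the concept lattice from the pages. No finiteness or chain condition is required.

**Theorem 16.** *Let $\{\mathcal C_\lambda\}_{\lambda\in\Lambda}$ be a weakly independent decomposition of $\mathcal C$, and let $K_\lambda$ be the set of concepts whose support is contained in $\{\lambda\}$.*

1. *There is an order isomorphism $\widehat{\mathcal M}_\lambda\to K_\lambda$ sending $\kappa_s$ to $\kappa_s$ for every $s\in N$. Moreover, $\alpha(a,x)\in K_\lambda$ for all $a\in A_\lambda$ and $x\in L$.*
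2. *If $\lambda\ne\mu$, then $K_\lambda\cap K_\mu=S$. For $c\in K_\lambda$ and $c'\in K_\mu$, we have $c\preceq c'$ if and only if $c\preceq\kappa_s\preceq c'$ for some $s\in N$.*
3. *$\mathcal M$ is the Dedekind–MacNeille completion of $\bigcup_\lambda K_\lambda$. If $N$ has finite breadth $d$, every concept is the supremum of at most $d$ elements of this union.*
4. *If $N$ is a chain, then $\{K_\lambda\}_{\lambda\in\Lambda}$ is a decomposition of $\mathcal M$ along $S$.*

*Proof.* (1) For an extent $e$ of the page, let $E(e)\in L^B$ agree with $e$ on $B_\lambda$ and take the value $e(b_*)$ elsewhere. If $\tilde q$ extends $q$ by $\bot$ to $A$, then $E(e_{q,s})=\tilde q^{\downarrow}\wedge s$. This is an infimum of two extents of $\mathcal C$, hence an extent. Its support is contained in $\{\lambda\}$, because $e(b_*)$ is the least value of $e$. Clearly $E$ preserves and reflects the order, and it preserves constants.

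Now let $\langle g,f\rangle$ be any concept. By Lemma 15 and (2), the extent
$$g^{[\lambda]}=E(e_{f_\lambda,\,t^\lambda})$$
equals $g$ on $B_\lambda$ and $t$ elsewhere. If the concept lies in $K_\lambda$, then $g=g^{[\lambda]}$, so $E$ is onto. Finally, for $a\in A_\lambda$, the extent of $\alpha(a,x)$ is at least $\neg x$, with equality outside $B_\lambda$.

(2) The concepts in $K_\lambda\cap K_\mu$ are those with constant extent, so they form $S$. Let $c\preceq c'$, with extents $g,g'$ whose infima are $t\le t'$. On $B_\lambda$ we have $g\le g'=t'$, and elsewhere $g=t\le t'$. Hence $c\preceq\kappa_{t'}\preceq c'$. The converse is trivial.

(3) A concept with empty support lies in $S$. Any other extent $g$ is the pointwise supremum of the extents $g^{[\lambda]}$ with $\lambda$ in its support. So the union is supremum-dense, and Lemma 15 gives the bound $d$. The union is also infimum-dense, since it contains every $\alpha(a,x)$. A complete lattice is the Dedekind–MacNeille completion of any subset that is dense in both senses [4].

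(4) Here $d=1$, so the union is $\mathcal M$. Take $a\in A_\lambda$ whose row is not constantly $\bot$. The concept $\alpha(a,\top)$ has extent $R(a,\cdot)$, so it lies in $K_\lambda\setminus S$. Since $|\Lambda|\ge2$, we obtain $S\subsetneq K_\lambda\subsetneq\mathcal M$. By (2), elements related by $\lhd$ belong to the same $K_\lambda$ and to no other. ∎

In the finite case, the theorem gives an exact count for chains and a polynomial bound in general.

**Corollary 17.** *Let $L$, $A$ and $B$ be finite, let the decomposition be weakly independent, and let $d$ be the breadth of $N$. Then*
$$|\mathcal M|\le|N|\Big(1+|N|\sum_\lambda|\mathcal M_\lambda|\Big)^d .$$
*If $N$ is a chain, then*
$$|\mathcal M|=|N|+\sum_\lambda\big(|\widehat{\mathcal M}_\lambda|-|N|\big).$$
*Moreover, $\widehat{\mathcal M}_\lambda\cong\mathcal M_\lambda$ whenever $\mathcal C_\lambda$ itself has a spine.*

*Proof.* An extent $g$ is determined by $t$ and by the at most $d$ pairs $(\lambda,g_\lambda)$ with $\lambda$ in its support. By Lemma 15, there are at most $|N||\mathcal M_\lambda|$ possibilities for $g_\lambda$. This gives the inequality. The equality follows from Theorem 16.

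Suppose that $\mathcal C_\lambda$ has a spine. By (2), restriction to $B_\lambda$ maps the extents of the page onto those of $\mathcal C_\lambda$. For $s'\in N$,
$$s'\le q^{\downarrow_\lambda}\iff q\le{\sim}s'\iff s'\le\neg h(q).$$
Thus $e_{q,s}(b_*)$ is the greatest element of $N$ below the restriction of $e_{q,s}$. Hence restriction is an order isomorphism. ∎

We illustrate these results with the relation used as a running example in [3].

**Example 18.** Let $L=\{0,0.2,\dots,1\}$, with the Łukasiewicz t-norm as the only conjunctor, so that $N=L$. Consider the relation

| $R$ | $b_1$ | $b_2$ | $b_3$ | $b_4$ |
|---|---|---|---|---|
| $a_1$ | 0.6 | 0.8 | 0 | 0 |
| $a_2$ | 0 | 0 | 0.4 | 0 |
| $a_3$ | 0 | 0 | 0 | 1 |

By Theorem 5, its concept lattice is not a union of independent blocks. However, the three diagonal pieces are weakly independent. Write $u=e(b_*)$. By (2), the extents $e$ of the pages are as follows.

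- First page: $0\le e(b_2)-u\le0.8$ and $e(b_1)=\min\{e(b_2),u+0.6\}$. There are $20$.
- Second page: $0\le e(b_3)-u\le0.4$. There are $15$.
- Third page: $u\le e(b_4)$. There are $21$.

Hence $\mathcal M$ consists of three blocks glued along a chain of six elements, and it has $6+14+9+15=44$ concepts.

The last result of this section shows that the bound $d$ is attained. In particular, Theorem 16(4) needs $N$ to be a chain. The *identity relation* takes the value $\top$ on the diagonal and $\bot$ elsewhere, and we always decompose it into its $1\times1$ pieces.

**Proposition 19.** *Let $s_1,\dots,s_d$ be irredundant in $N$, and let $n>d\ge 1$. For the identity relation on $\{1,\dots,n\}$ with tight conjunctors, every set of $d$ indices is the support of a concept.*

*Proof.* Given $J=\{j_1,\dots,j_d\}$, put $f(j_i)={\sim}s_i$ and $f=\bot$ outside $J$. Then $f^\downarrow(b)=\bigwedge_{a\ne b}\neg f(a)$. This equals $s_1\wedge\dots\wedge s_d$ for $b\notin J$. By irredundance, it is strictly greater for $b\in J$. ∎

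## 5. Relationship between blocks along the spine and weakly independent subcontexts

We turn to the converse of Theorem 16(4). Two bipartite graphs are associated with a context:

- $\Delta$ has vertex set $A\sqcup B$, and its edges are the pairs that are not null.
- $\Gamma$ has an edge between $(a,x)\in A\times L$ and $(b,y)\in B\times L$ whenever $(x,y)\in I(a,b)\setminus Z$. Its vertices are the ends of these edges.

Forgetting the truth values maps the edges of $\Gamma$ onto the edges of $\Delta$. The first graph governs the context and the second governs the lattice.

**Proposition 20.** *Let $\mathcal C$ be normalized.*

1. *The weakly independent decompositions of $\mathcal C$ correspond bijectively to the partitions of the set of components of $\Delta$ into at least two classes.*
2. *If $\mathcal C$ has a spine $S$ and $N$ is a chain, then $\alpha$ and $\beta$ induce a bijection from the components of $\Gamma$ to the $S$-components of $\mathcal M$.*

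*Proof.* (1) All outer pairs are null exactly when each $A_\lambda\sqcup B_\lambda$ is a union of components of $\Delta$. By normalization, every component contains a pair with $R(a,b)\neq\bot$.

(2) By Proposition 3, $\beta(b,y)\preceq\kappa_s\preceq\alpha(a,x)$ means $y\le s$ and $x\le{\sim}s$, that is, $y\le s\le\neg x$. Such an $s\in N$ exists exactly when $(x,y)\in Z$. Therefore $\beta(b,y)\lhd\alpha(a,x)$ if and only if $(x,y)\in I(a,b)\setminus Z$, and Proposition 10 applies. ∎

For continuous conjunctors, the components of the two graphs correspond to each other. This gives a counterpart of Theorem 5 in the presence of zero-divisors.

**Theorem 21.** *Let $L=[0,1]$, let all conjunctors be continuous, with at least one of them tight, and let $\mathcal C$ be normalized. The following statements are equivalent:*

- *$\mathcal C$ has a weakly independent decomposition.*
- *$\mathcal C$ has a spine $S$ and $\mathcal M$ has a decomposition along $S$.*

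*In this case, $\{\mathcal C_\lambda\}\mapsto\{K_\lambda\}$ is a bijection between the two kinds of decomposition.*

*Proof.* Both statements imply that $\mathcal C$ has a spine, so we assume this. No pair $(a,0)$ is a vertex of $\Gamma$, since $(0,y)\in Z$ for all $y$. We claim that, for fixed $a$, the pairs $(a,x)$ with $x>0$ are all vertices and lie in one component.

Choose $b$ with $R(a,b)>0$, let $j=\sigma(a,b)$, and let $\&_i$ be tight. Fix $x>0$. The boundary condition gives $\neg x<1$, and tightness gives $x\,\&_j\,\neg x=0$. By continuity, there is $y>\neg x$ such that
$$x\,\&_j\,y<R(a,b).$$
Since $y>\neg x$, we also have $x\,\&_i\,y>0$. Both strict inequalities persist when $x$ is replaced by any $x'$ in a neighbourhood of $x$. All these $(a,x')$ are therefore adjacent to $(b,y)$. Thus the component of $(a,x)$ is a locally constant function of $x$ on the connected set $(0,1]$, and the claim follows. The same argument applies to objects.

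Since the edges of $\Gamma$ project onto those of $\Delta$, the claim shows that the projection is a bijection on components. Proposition 20 now yields a bijection between the two kinds of decomposition. It assigns to $\mathcal C_\lambda$ the $S$-components of the concepts $\alpha(a,x)$ with $a\in A_\lambda$ and $x>0$. By Theorem 16(1) and (4), these components are contained in $K_\lambda$. Both families partition $\mathcal M\setminus S$, so they coincide. ∎

With a single conjunctor, every zero entry is a null pair. Hence Lemma 13 gives the following consequence, which includes the Łukasiewicz t-norm.

**Corollary 22.** *Over a continuous t-norm on $[0,1]$, a normalized context has a separable decomposition if and only if its concept lattice has a decomposition along the chain of concepts with constant extent.*

On finite chains, the lattice may split further than the context. For Łukasiewicz chains we can say exactly when this happens.

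**Theorem 23.** *Let $L=\{0,1/k,\dots,1\}$, with $k\ge2$ and the Łukasiewicz t-norm as the only conjunctor, and let $\mathcal C$ be normalized. Suppose that $n_1$ components of $\Delta$ have value $1/k$ on all their edges and that there are $n_2$ other components. Then $\mathcal M$ has exactly $kn_1+n_2$ $S$-components.*

*In particular, $\mathcal M$ has a decomposition along its spine if and only if $\mathcal C$ has a separable decomposition or $R\le1/k$ everywhere.*

*Proof.* For $x,y>0$, define the levels $\ell(a,x)=kx$ and $\ell(b,y)=k+1-ky$. Both range over $\{1,\dots,k\}$. Adjacency in $\Gamma$ means $1<x+y\le1+R(a,b)$, that is,
$$0\le\ell(a,x)-\ell(b,y)\le kR(a,b)-1 .$$
Over a component of $\Delta$, the vertices of each level therefore span a copy of that component. If all its edges have value $1/k$, there are no edges between different levels, and we obtain $k$ components. Otherwise, an entry $R(a,b)\ge2/k$ joins every two consecutive levels, and we obtain one. Proposition 20 completes the proof. ∎

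**Example 24.** In Example 18 we have $n_1=0$ and $n_2=3$, so the three blocks cannot be split further along the spine. On the other hand, consider the $3\times3$ relation with $0$ on the diagonal and $1/k$ elsewhere. It has no separable decomposition, yet its lattice has $k$ $S$-components. Thus Theorem 21 does not extend unchanged to finite chains.

## 6. Number of concepts of a separable context

The aim of this section is to determine what happens for an arbitrary choice of outer conjunctors. We fix a frame with $L$ finite, which need not have a tight conjunctor. We also fix a non-empty set $O\subseteq\{1,\dots,r\}$ and an integer $m\ge2$.

For $n\ge2$, let $\mathfrak C_n$ be the class of normalized contexts equipped with a separable decomposition into $n$ subcontexts such that:

- each subcontext has at most $m$ attributes and at most $m$ objects;
- $\sigma(a,b)\in O$ for every outer pair.

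Let $F(n)$ be the largest number of concepts of a context in $\mathfrak C_n$. The *counting problem* is to compute $|\mathcal M|$ for a given member of $\bigcup_n\mathfrak C_n$.

We first determine the growth of $F$.

**Proposition 25.** *If all conjunctors in $O$ are tight, then $F(n)=\Theta(n^d)$, where $d$ is the breadth of $N$. Otherwise, $2^n\le F(n)\le|L|^{mn}$.*

*Proof.* In the first case, Corollary 17 and the inequality $|\mathcal M_\lambda|\le|L|^m$ give $F(n)=O(n^d)$. Proposition 19 gives $F(n)\ge\binom nd$ for $n>d$.

In the second case, the upper bound is trivial. For the lower bound, choose $i\in O$, an index $j$, and $(x,y)\in Z_i\setminus Z_j$. Take $n$ pieces of size $2\times2$. In the piece $\lambda$, one pair $(a_\lambda,b_\lambda)$ has value $\bot$ and conjunctor $\&_j$, and the other three pairs have value $\top$. Use $\&_i$ on the outer pairs.

Then $(x,y)\in I(a_\lambda,b_\mu)$ if and only if $\lambda\ne\mu$. So, for $J\subseteq\{1,\dots,n\}$, the concept $\bigwedge_{\lambda\in J}\alpha(a_\lambda,x)$ is above $\beta(b_\mu,y)$ exactly when $\mu\notin J$. These $2^n$ concepts are distinct. ∎

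Even when there are exponentially many concepts, they can be counted efficiently if the outer zero sets agree.

**Proposition 26.** *If all conjunctors in $O$ have the same zero set, the counting problem is solvable in polynomial time.*

*Proof.* Let $i\in O$ and $\Lambda=\{1,\dots,n\}$. For $g\in L^B$ and $f\in L^A$, put $w_\lambda=(h(f_\lambda),h(g_\lambda))\in L^2$. The pair $\langle g,f\rangle$ is a concept if and only if, for every $\lambda$,
$$g_\lambda=f_\lambda^{\downarrow_\lambda}\wedge\neg_ix,\qquad f_\lambda=g_\lambda^{\uparrow_\lambda}\wedge{\sim_i}\,y, \tag{3}$$
where $(x,y)=\bigvee_{\mu\ne\lambda}w_\mu$.

Construct a directed multigraph with layers $0,\dots,n$, each a copy of $L^2\times L^2$. From $(u,v)$ in layer $\lambda-1$ to $(u',v')$ in layer $\lambda$, draw one arc for each pair $(g_\lambda,f_\lambda)$ such that
$$u'=u\vee w_\lambda,\qquad v=v'\vee w_\lambda,$$
and (3) holds with $(x,y)=u\vee v'$.

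Consider the paths that start in layer $0$ with $u=(\bot,\bot)$ and end in layer $n$ with $v=(\bot,\bot)$. The labels of such a path force its vertex in layer $\lambda$ to be
$$\Big(\bigvee_{\mu\le\lambda}w_\mu,\ \bigvee_{\mu>\lambda}w_\mu\Big).$$
Hence these paths correspond bijectively to the concepts. The number of arcs between consecutive layers is bounded in terms of $|L|$ and $m$. The paths can therefore be counted, layer by layer, with $O(n)$ additions of integers of $O(n)$ bits. ∎

It remains to treat two different zero sets. Fix $i,j\in O$ with $Z_i\not\subseteq Z_j$. For a finite poset $Q$, let $Q_*=Q\sqcup\{*\}$. Let $\nu(Q)$ be the number of pairs $f,g\in L^{Q_*}$ such that, for all $a,b\in Q_*$,
$$g(b)=\neg_ih(f)\wedge\bigwedge_{a'\ge b}\neg_jf(a'),\qquad f(a)={\sim_i}\,h(g)\wedge\bigwedge_{b'\le a}{\sim_j}\,g(b'). \tag{4}$$
Here $a'$ and $b'$ range over $Q$, and the indexed infimum is empty when $b=*$ or $a=*$, respectively.

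The next lemma obtains this number from contexts whose relation is the identity.

**Lemma 27.** *The number $\nu(Q)$ can be computed in polynomial time with an oracle for the counting problem restricted to identity relations.*

*Proof.* For an odd prime $p$, take the identity relation on $A=B=Q_*\times\mathbb Z_p$. Put
$$\sigma\big((a,l),(b,l')\big)=\begin{cases}j&\text{if }a,b\in Q,\ b\le a\text{ and }l'=l+1,\\ i&\text{otherwise.}\end{cases}$$
Translations of the second coordinate preserve $R$ and $\sigma$, so $\mathbb Z_p$ acts on the concepts. The orbits have size $1$ or $p$. Hence $|\mathcal M|$ is congruent modulo $p$ to the number of concepts whose extent and intent do not depend on the second coordinate.

Let $f$ depend only on the first coordinate, and consider the contribution of $a\in Q_*$ to the infimum $f^\downarrow(b,l')$. Since $p\ge3$, the index $l=l'+1$ differs from $l'$ and from $l'-1$, and it contributes $\neg_if(a)$. If $a,b\in Q$ and $b\le a$, the index $l=l'-1$ contributes $\neg_jf(a)$. Every other term is $\neg_if(a)$ or $\top$.

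Thus $f^\downarrow$ is given by the first formula in (4). Symmetrically, $g^\uparrow$ is given by the second. Therefore
$$|\mathcal M|\equiv\nu(Q)\pmod p .$$
Since $\nu(Q)\le|L|^{|Q|+1}$, the Chinese remainder theorem recovers it from the first $O(|Q|)$ odd primes. These primes are polynomially bounded in $|Q|$. ∎

The solutions of (4) have a simple description. The computation is modelled on a known fact about tensor products of concept lattices: tensoring with a finite distributive lattice gives a lattice of order-preserving mappings (see [8, 13]).

**Lemma 28.** *There is a finite family of finite lattices $(T_\varphi)_{\varphi\in\Phi}$, depending only on the frame and on $i,j$, such that for every finite poset $Q$,*
$$\nu(Q)=\sum_{\varphi\in\Phi}\big|\{g\colon Q\to T_\varphi\mid g\text{ is order-preserving}\}\big| .$$
*At least one $T_\varphi$ has more than one element.*

*Proof.* Let $\Phi=\{(X,Y)\in L^2\mid Y=\neg_iX,\ X={\sim_i}\,Y\}$. Every solution of (4) satisfies $h(f)=f(*)$ and $h(g)=g(*)$, and so $(f(*),g(*))\in\Phi$.

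Fix $\varphi=(X,Y)\in\Phi$. The mappings
$$\theta(x)=Y\wedge\neg_jx,\qquad\eta(y)=X\wedge{\sim_j}\,y$$
form an antitone Galois connection between $[\bot,X]$ and $[\bot,Y]$. Let $T_\varphi=\theta([\bot,X])$ be its lattice of closed elements. By restriction to $Q$, the solutions with $(f(*),g(*))=\varphi$ correspond to the mappings $f\colon Q\to[\bot,X]$ and $g\colon Q\to[\bot,Y]$ such that
$$g(b)=\bigwedge_{a\ge b}\theta(f(a)),\qquad f(a)=\bigwedge_{b\le a}\eta(g(b)).$$

These equations make $g$ order-preserving and $f$ order-reversing. Both infima are then attained at $a=b$, so $g=\theta\circ f$ and $f=\eta\circ g$. Conversely, every order-preserving $g\colon Q\to T_\varphi$ gives a solution with $f=\eta\circ g$. This proves the formula.

Finally, choose $(x,y)\in Z_i\setminus Z_j$, and put $Y=\neg_ix$ and $X={\sim_i}\,Y$. Then $(X,Y)\in\Phi$, $x\le X$ and $y\le Y$. Since $y\le\theta(\bot)$ and $y\not\le\theta(x)$, the corresponding lattice has at least two elements. ∎

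Combining the previous results, we obtain the classification.

**Theorem 29.** *Fix a finite multi-adjoint frame satisfying the boundary condition, a non-empty set $O$ of admissible outer conjunctors, and a bound $m\ge2$ on the size of the subcontexts. Exactly one of the following cases holds.*

1. *All conjunctors in $O$ are tight. Then $F(n)=\Theta(n^d)$, where $d$ is the breadth of $N$, and the counting problem is solvable in polynomial time.*
2. *The conjunctors in $O$ have the same zero set, but they are not tight. Then $F(n)=2^{\Theta(n)}$, and the counting problem is solvable in polynomial time.*
3. *Two conjunctors in $O$ have different zero sets. Then $F(n)=2^{\Theta(n)}$, and the counting problem is #P-complete, even for identity relations.*

*Proof.* Tightness depends only on the zero set, and all tight conjunctors have the same zero set. So the cases are exclusive and exhaustive. By Propositions 25 and 26, only the #P-completeness in case 3 remains. The problem is in #P, since being a concept can be checked in polynomial time.

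Choose $i,j\in O$ with $Z_i\not\subseteq Z_j$, and take the lattices of Lemma 28. Let $H_\varphi$ be the bipartite graph on $T_\varphi\times\{0,1\}$ in which $(s,0)$ and $(s',1)$ are adjacent when $s\le s'$. It is connected, because $T_\varphi$ has a least element and the order is reflexive. If $|T_\varphi|\ge2$, it is not complete bipartite. Hence Theorem 6 applies to the disjoint union $H$ of the graphs $H_\varphi$.

Let $D$ be a connected bipartite graph with at least one edge and with sides $U$ and $V$. Order its vertices by putting $u<v$ for each edge $uv$ with $u\in U$, and call this poset $Q$. A homomorphism $D\to H$ has its image in a single $H_\varphi$, and it sends all of $U$ either to side $0$ or to side $1$. In the first case it is an order-preserving mapping $Q\to T_\varphi$. In the second it is an order-preserving mapping from the dual poset $Q^{\mathrm{op}}$. By Lemma 28, the number of homomorphisms is
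$$\nu(Q)+\nu(Q^{\mathrm{op}}).$$

For an arbitrary graph, the number of homomorphisms to $H$ is the product of the numbers for its components. An isolated vertex contributes the number of vertices of $H$, and a component that is not bipartite contributes $0$. Lemma 27 therefore completes the reduction. ∎

All three cases already occur in the frame used in the examples of [3].

**Example 30.** Let $L=\{0,0.2,\dots,1\}$, with the Gödel and Łukasiewicz t-norms.

- If only the Gödel t-norm is allowed on outer pairs, we are in case 1 with $d=1$. These are the independent decompositions.
- If only the Łukasiewicz t-norm is allowed on outer pairs, we are in case 2.
- If both are allowed, we are in case 3.

If the Gödel t-norm is removed from the frame, the Łukasiewicz t-norm becomes tight and the growth is linear again. Finally, every degree $d\ge1$ occurs in case 1: for $L=\{0,1\}^d$ with the infimum as the only conjunctor, $N=L$ has breadth $d$.

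## 7. Conclusions and future work

Zero-divisors do not by themselves prevent a fuzzy context from being processed piece by piece. Under the boundary condition, separable subcontexts with tight outer conjunctors determine the concept lattice, and the effect of the zero-divisors is to enlarge the common part of the pieces from two elements to the spine. For continuous conjunctors on $[0,1]$ and normalized contexts, the weakly independent decompositions correspond exactly to the decompositions along the spine. In finite frames with pieces of bounded size, exponential growth and hardness of counting arise only when conjunctors with different zero sets are combined.

Two questions remain open. The converse results of Section 5 require $N$ to be a chain, and it would be useful to characterize weak independence in terms of the lattice for other spines. It would also be interesting to know whether the classification of Theorem 29 persists without the boundary condition.
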